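# Nearly Optimal Degrees for Steiner Networks with Parallel Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the *degree-bounded Steiner network* problem in the model where an edge may be bought several times. The input is an $n$-vertex graph with edge costs, an edge-connectivity requirement for each pair of vertices, and a degree bound $b_v$ for each vertex. For every fixed $\epsilon>0$ we give a randomized algorithm, with polynomial expected running time, that meets all requirements and gives each vertex degree at most $(1+\epsilon)b_v+O(\log^2 n)$. Its cost is $O(1)$ times that of the cheapest network obeying the bounds. The hidden constants depend only on $\epsilon$. Previous algorithms guarantee degree $2b_v+2$, or an additive error linear in the largest requirement. The standard linear program cannot give a leading constant below $3/2$, even with parallel edges. We pass this barrier with valid inequalities derived from the small cuts of the fractional solution.

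## 1. INTRODUCTION

### 1.1 Motivation and formulation

A network that must survive link failures needs several edge-disjoint paths between important hosts. Several cables can usually be laid along one route, but each cable occupies a port at both ends, and a switch has a limited number of ports. We ask how closely these limits can be respected when the connectivity requirements are arbitrary.

We are given an undirected graph $G=(V,E)$ with $n\ge2$ vertices. We are also given nonnegative integer costs $c_e$, requirements $r(u,v)$ and degree bounds $b_v$. A *network* is a vector $z\in\mathbb Z_{\ge0}^E$ such that the multigraph with $z_e$ copies of each edge $e$ has $r(u,v)$ edge-disjoint paths between every pair $u,v$. This model, with parallel edges, is that of [1; 6].

Write $\delta(X)$ for the edges leaving $X$. Let $f(X)$ be the largest requirement separated by $X$, and $r_{\max}$ the largest requirement. The problem is

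$$
\begin{aligned}
\mathrm{opt}=\min\ & c\cdot z &&&\text{(IP)}\\
\text{s.t. }& z(\delta(X))\ge f(X) &&\forall X\subseteq V\\
& z(\delta(v))\le b_v &&\forall v\in V\\
& z\in\mathbb Z_{\ge0}^E.
\end{aligned}
$$

Its linear relaxation is called (LP). Deciding whether (IP) is feasible is NP-hard, so the bounds must be relaxed.

### 1.2 Previous work and our result

Fürer and Raghavachari [4] find Steiner trees whose maximum degree is within one of optimal. For spanning trees with costs and a uniform bound $B$, Könemann and Ravi [11] obtain degree $\nu B+O(\log n)$ at a constant cost ratio, for any fixed $\nu>1$. They ask whether their results extend to general Steiner networks. For spanning trees, the degree was later reduced to $B+2$ [5] and $B+1$ [18], at optimal cost.

For Steiner networks, Lau, Naor, Salavatipour and Singh [12] extended Jain's iterative rounding [9] to obtain cost $2\,\mathrm{opt}$ and degree $2b_v+3$. After improvements by Lau and Singh [13] and Louis and Vishnoi [15], Lau and Zhou [14] reached cost $2\,\mathrm{opt}$ and degree
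$$\min\{2b_v+2,\ b_v+3r_{\max}\}.$$
These results also hold when each edge may be bought only once. We know of no better published bounds that exploit parallel edges.

When $r_{\max}$ is comparable to $b_v$, these algorithms may double the degree. Lau and Singh [13] showed that an error of $\Omega(r_{\max})$ is inherent in (LP). The following instance, modelled on theirs, shows that parallel edges do not remove this obstacle.

PROPOSITION 1. *For every even $m\ge2$ there is an instance with all bounds equal to $m/2$ in which (LP) is feasible, but every network has a vertex of degree at least $3m/4$.*

*Proof:* Take the complete bipartite graph with sides $\{s,t\}$ and $\{y_1,\dots,y_m\}$. Let $r(s,t)=m/2$ and $r(y_i,s)=1$. The all-$\frac12$ vector is feasible for (LP). In a network, $y_i$ has some degree $d_i\ge1$ and carries at most $\lfloor d_i/2\rfloor\le d_i-1$ of the $s$–$t$ paths. So the degrees of $s$ and $t$ sum to at least $m+m/2$. ∎

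Our result is that the leading constant of [11] can nevertheless be attained for all requirements.

THEOREM 1. *Fix $0<\epsilon\le1$. There is a randomized algorithm with polynomial expected running time that either correctly reports that (IP) is infeasible, or returns a network $z$, possibly with parallel edges, such that*

1. *$z(\delta(v))\le(1+\epsilon)b_v+O(\epsilon^{-12}\log^2n)$ for all $v\in V$;*
2. *$c\cdot z\le O(\epsilon^{-3})\,\mathrm{opt}$.*

This improves on the degree bound of [14] when $b_v$ and $r_{\max}$ are both large compared with $\log^2n$. The cost ratio is a larger constant. A binary search on a uniform bound gives an asymptotic approximation scheme for the maximum degree.

COROLLARY 1. *Let $\Delta^*$ be the least maximum degree of a network, with parallel edges allowed. For fixed $\epsilon>0$, a network of maximum degree $(1+\epsilon)\Delta^*+O(\log^2n)$ can be found in polynomial expected time.*

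### 1.3 Technique: Testing stars at small cuts

In Proposition 1, a single fractional unit of degree at $y_i$ both attaches $y_i$ and carries flow. No integral edge can do both. In general, the role of $y_i$ is played by vertex sets with small boundary. These sets may be nested, and they depend on the fractional solution $x$.

We locate these sets and test whether their boundaries split into integral *stars* that still support the required flows. If the test fails, we obtain a valid inequality that cuts off $x$. This is the round-or-cut method of [3; 2].

If the test succeeds, we sample stars and paths to get an integral vector $H$ with almost no waste in degree. Its large cuts are analyzed as in Karger [10]. We then add a fractional vector $s$, of degree $\epsilon b_v+O(\log^2n)$, such that $H+s$ meets all requirements. Since $s$ is small, we can afford to round it with the factor two of [12].

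Section 2 collects known tools. Section 3 gives the algorithm, and Section 4 analyzes it.

## 2. CUTS, FLOWS AND SPLITTING

Let $\lambda_y(u,v)$ be the minimum $u$–$v$ cut value under capacities $y$. Contraction deletes loops and keeps all other edges with their identities.

We identify a flow with the vector of amounts that it puts on the edges. A flow that routes given supplies to a sink can also route any smaller supplies. An acyclic flow of value $F$ puts at most $2F$ on the edges at any node.

We use Gomory–Hu trees [7]. In such a tree, deleting an edge $uv$ displays a minimum $u$–$v$ cut, and $\lambda(u,v)$ is the least value on the tree path from $u$ to $v$.

### 2.1 Splitting off

For a node set $A$, an *$A$-walk* has both ends in $A$, and its inner nodes are distinct and outside $A$. Given weights $\mathcal P$ on $A$-walks and a set $U\subseteq A$, let $\mathcal P(U)$ be the total weight of the walks with exactly one end in $U$.

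LEMMA 1. *In a graph with rational capacities $y$, one can compute weights $\mathcal P$ on polynomially many $A$-walks such that:*

- *each edge $e$ is used with total weight at most $y_e$, with equality if $e$ has an end in $A$;*
- *$\mathcal P(U)\ge\lambda_y(u,v)$ whenever $u\in U$ and $v\in A\setminus U$.*

*Proof:* Scale the capacities to even integers. By Lovász's theorem [16], any node of an Eulerian multigraph can be split off completely while preserving the edge-connectivity between all other pairs. Do this for all nodes outside $A$, and shorten the resulting walks to paths. This gives everything except the equalities.

Such weights can be computed by a linear program with one commodity for each pair in $A$, followed by flow decomposition. To obtain the equalities, use up spare capacity with the walk $(e)$ if both ends of $e$ are in $A$, and with the walk $(e,e)$ if one end is. ∎

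The next lemma is a fractional form of the sparse certificates of [17].

LEMMA 2. *Suppose $\mathcal Q(U)\ge K$ for all $\emptyset\ne U\subsetneq A$. One can compute weights $\beta$ on oriented walks with distinct ends such that:*

- *the two orientations of a walk together have at most its $\mathcal Q$-weight;*
- *$\beta(U)\ge K$ for all $\emptyset\ne U\subsetneq A$, ignoring orientations;*
- *the walks starting at any node have total weight at most $K$.*

*Proof:* View the walks as edges on $A$. Take a maximal forest in the support of $\mathcal Q$ and orient each component towards a root. Move weight from $\mathcal Q$ to $\beta$ at unit rate on every forest edge. Choose a new forest whenever an edge is exhausted, and stop at time $K$. The forest crosses a given cut at every moment, unless the whole weight of that cut has already been moved. ∎

### 2.2 Sampling and rounding

Let $S$ be a sum of independent random variables with values in $[0,R]$. We use the Chernoff bounds
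$$\Pr[S>(1+\eta)m]\le e^{-\eta^2m/(3R)}\quad\text{if }\mathbb ES\le m\text{ and }0<\eta\le1,\tag{1}$$
$$\Pr[S<m-\Delta]\le e^{-\Delta^2/(2Rm)}\quad\text{if }\mathbb ES\ge m>0\text{ and }\Delta\ge 0.\tag{2}$$
We also use cut counting [10]. If a weighted graph on at most $n$ nodes has minimum cut at least $K>0$, then for each integer $j\ge1$ it has at most $n^{2j}$ cuts of value at most $jK$.

The following is the theorem of [12], applied to the weakly supermodular function $f(X)-H(\delta(X))$.

THEOREM 2 [12]. *Let $H\ge0$ be integral and let $s\in[0,1]^E$. Suppose $(H+s)(\delta(X))\ge f(X)$ for all $X$. In polynomial time one can find $F\in\{0,1\}^E$ such that $H+F$ is a network, $c\cdot F\le2c\cdot s$, and $F(\delta(v))\le2\lceil s(\delta(v))\rceil+3$ for all $v$.*

## 3. THE ALGORITHM

We assume $\epsilon\le\frac12$ and prove Theorem 1 with $1+6\epsilon$ in place of $1+\epsilon$. Set
$$\theta=1+2\epsilon,\qquad k=\lceil2/\epsilon\rceil,\qquad R=2k+2,$$
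$$C=\lceil k/\epsilon^2\rceil,\qquad K=\lceil16R\epsilon^{-2}\ln n\rceil,\qquad M=14CK.$$
Note that $\theta\le2$ and $C\ge16$. Let $x$ be feasible for (LP).

### 3.1 Clusters

Root a Gomory–Hu tree of $(G,x)$. For every tree edge of value less than $K$, the set $Y$ of vertices below it is a *cluster*, and the lower end of the edge is its *center* $p_Y$. The set $V$ is also a cluster, centered at the root. Thus $x(\delta(Y))<K$ for every cluster.

The *children* of $Y$ are the maximal clusters properly inside it. Its *core* $A_Y$ consists of its vertices that lie in no child. The cores partition $V$, and $\lambda_x(u,v)\ge K$ for any two vertices of the same core.

The *local graph* $G_Y$ is obtained by contracting each child to a node and $V\setminus Y$ to a node $o$. For $Y=V$ the node $o$ is isolated. Let $E_Y$ be the edge set of $G_Y-o$. The sets $E_Y$ partition $E$.

LEMMA 3. *For every cluster $Y$:*

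1. *$G_Y$ has an acyclic flow $\phi_Y\le x$ from $o$ to $p_Y$ of value $x(\delta(Y))$.*
2. *Every child $D$ can send $x(\delta(D))$ units to $A_Y$ in $G_Y$, under capacities $x$.*
3. *Any supplies on $A_Y$ of total $F$ can be routed to $p_Y$ in $G_Y-o$, under capacities $(2F/K)x$.*

*Proof:* A cluster other than $V$ is a minimum cut between its center and a vertex in the core of its parent. Maximum flows for these cuts give the first two claims.

Suppose $X\subset Y$ separates two core vertices. Then $x(\delta(X))$ and $x(\delta(Y\setminus X))$ are both at least $K$. Since $x(\delta(Y))<K$, the edges between $X$ and $Y\setminus X$ have weight at least $K/2$. The third claim follows from max-flow min-cut. ∎

Let $w\le x$ be the vector that agrees with $\phi_Y$ on each $E_Y$. For $X\subseteq V$, let $X_Y$ consist of the vertices of $X\cap A_Y$ and the children of $Y$ whose centers lie in $X$. The next lemma says that a multiple of $w$ makes children behave like single nodes.

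LEMMA 4. *Let $t$ be supported on $E_Y$, with $0\le t\le Bx$. Under $t+Bw$, the edges of $\delta(X)$ with both ends in $Y$ have weight at least $t(\delta(X_Y))$.*

*Proof:* We claim that inside any cluster $D$, capacities $w$ suffice to route $x_e$ units from the inner end of every $e\in\delta(D)$ to $p_D$, simultaneously. Use $\phi_D$ on $E_D$. At a child $D'$, each boundary edge $e$ carries at most $x_e$, in or out. By induction these amounts can be carried to or from $p_{D'}$ inside $D'$, where they balance. This proves the claim.

An edge of $E_Y$ that crosses $X_Y$ either crosses $X$, or has an end in a child $D$ that $X$ separates from $p_D$. By the claim, the edges of the second kind at $D$ have $t$-weight at most the $Bw$-weight of $\delta(X)$ inside $D$. Sum over the children. ∎

### 3.2 Ghosts and groups

Paths sampled in ancestors of $Y$ will have to cross $Y$. To keep their cost from accumulating over the levels, we confine the dense part of this traffic to a region with small boundary.

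LEMMA 5. *One can compute an acyclic flow $\psi_Y\le x$ of value $x(\delta(Y))$ from $o$ to $A_Y$ in $G_Y$, and a node set $Z_Y\ni o$ disjoint from $A_Y$, such that:*

- *every edge $e$ leaving $Z_Y$ carries at least $x_e/2$ outwards;*
- *every edge $e$ with no end in $Z_Y$ carries at most $x_e/2$.*

*In particular $x(\delta(Z_Y))\le2K$, and each flow path leaves $Z_Y$ exactly once.*

*Proof:* Treat $A_Y$ as a single sink. Among the flows of the required value, choose an acyclic one minimizing $\sum_e\max\{0,\psi_e-x_e/2\}$. Call a direction of an edge $e$ *slack* if the net flow in that direction is less than $x_e/2$. Let $Z_Y$ be the set of nodes that cannot reach the sink along slack directions. Then $o\in Z_Y$, and the first property holds.

Suppose an edge $e$ carries more than $x_e/2$ away from a node $u\notin Z_Y$. Take a flow path through $e$, and move a little of its flow from $u$ onwards to a slack path. This lowers the objective, a contradiction. ∎

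The *reduced graph* $G'_Y$ is obtained from $G_Y$ by merging $Z_Y$ into $p_Y$. The vertices of $A_Y$ are its *hubs*. An edge of $G'_Y$ is a *hub edge* if it has an end at a hub, and is *light* otherwise. The hub edges that come from $\delta(Z_Y)$ are *ghosts*.

There is an acyclic flow $\chi_Y\le5x$ in $G_Y-o$ that routes $x_e$ units to $p_Y$ from the end outside $Z_Y$ of every $e\in\delta(Z_Y)$. To see this, follow $2\psi_Y$ to the core, which uses capacity at most $x$. Then apply Lemma 3(3) with $F\le2K$.

Now contract the hubs of $G'_Y$ to a sink. Give hub edges capacity $x_e$ and light edges capacity $Cx_e$. Root a Gomory–Hu tree of this graph at the sink. The subtrees hanging from the sink are the *groups* of $Y$. The top node of a group $g$ is its *leader*. It is a child of $Y$, and we write $a_g$ for its center.

We also regard $g$ as a subset of $V$. Let $h_g$ and $\mu_g$ be the $x$-weights of the hub edges and the light edges leaving $g$. Then $h_g+\mu_g\ge f(g)$. Under the scaled capacities, the leader has a flow $\gamma_g$ to the sink of value
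$$h_g+C\mu_g,$$
and this flow saturates every edge leaving $g$.

### 3.3 The star test

A group is *small* if $1\le f(g)\le k$. A *star* of a small group $g$ is a multiset $\sigma$ of exactly $f(g)$ hub edges leaving $g$.

Keep the clusters, the sets $Z_Y$ and the groups fixed. Let $z\in\mathbb R^E_{\ge0}$, and give weights $\alpha_\sigma\ge0$ to the stars of the groups of $Y$. Put $\bar z=z-\sum_\sigma\alpha_\sigma\sigma$, and let $\alpha_g$ be the total weight of the stars of $g$.

Form a graph $\hat G_Y$ from $G'_Y$ by contracting each group and using capacities $\bar z$. For each star $\sigma$, add a new node joined to the hubs by the edges of $\sigma$, each with capacity $\alpha_\sigma$. We say that $z$ *passes the test at $Y$* if $\alpha$ can be chosen so that $\bar z\ge0$ and the following hold:

- for every small group $g$, we have $\alpha_g\le1$ and
$$\bar z(\text{hub edges of }g)+(f(g)+1)\,z(\text{light edges leaving }g)\ge(f(g)+1)(1-\alpha_g);\tag{3}$$
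- any two hubs $u,v$ have connectivity at least $r(u,v)$ in $\hat G_Y$.

LEMMA 6. *Every network passes every test. In polynomial time we can either prove (IP) infeasible, or find a solution $x$ of (LP) with $c\cdot x\le\mathrm{opt}$ that passes all the tests defined by $x$ itself.*

*Proof:* Let $z$ be a network. If the edges of $z$ leaving a small group form a star $\sigma$, set $\alpha_\sigma=1$. Set all other weights to zero. A small group with $\alpha_g=0$ has at least $f(g)+1$ hub edges or at least one light edge, so (3) holds. Up to isolated nodes, $\hat G_Y$ is a contraction of $z$ in which the hubs stay distinct. So the connectivity condition holds too.

With flow variables, each test is a linear system in $z$ and $\alpha$. It has polynomial size, since there are $|E|^{O(k)}$ stars. If $x$ fails a test, Farkas' lemma gives an inequality of polynomial size that is valid for all networks and violated by $x$.

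For an integer budget $T$, run the ellipsoid method [8] on (LP) together with $c\cdot x\le T$ and $x\le r_{\max}$. At each feasible point, construct its tests. Stop if the point passes them all, and cut it off otherwise. Either we stop, or we prove that (IP) has no solution of cost at most $T$. Finish by binary search on $T$. ∎

From now on $x$ is the solution from Lemma 6, with its weights $\alpha$ and remainder $\bar x$.

### 3.4 Sampling

Fix a cluster $Y$. Apply Lemma 1 to $\hat G_Y$, with $A=A_Y$, to obtain $\mathcal P$. Apply it also to $(G'_Y,x)$ to obtain $\mathcal Q$. Every nontrivial cut of $\mathcal Q$ has weight at least $K$, so Lemma 2 yields weights $\beta$.

We form *pools* of weighted items. Each edge $e$ between two hubs is a pool by itself, with weight $x_e$. The pool of a group $g$ contains its stars, with weights $\alpha_\sigma$. In addition, each walk of $\mathcal P$ that passes through groups puts half its weight in the pool of its first group, and half in the pool of its last group. The walks in the pool of $g$ thus have total weight
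$$W_g=\tfrac12\,\bar x(\text{hub edges of }g).$$

We draw items in independent *trials*, so that the expected number of copies of each item is exactly $\theta$ times its weight. We call this number the item's *target*.

**Special trials.** Each small group with $\mu_g<\epsilon$ makes one special trial. Put
$$\ell=\lceil f(g)/2\rceil,\qquad \alpha_0=\min\{1-\alpha_g,\ W_g/\ell\},\qquad \tau=\alpha_g+\alpha_0.$$
With probability $\alpha_\sigma/\tau$, the trial draws the star $\sigma$. With probability $\alpha_0/\tau$, it draws $\ell$ walks independently, in proportion to their weights.

Since $2\ell\le f(g)+1$, inequality (3) gives $\tau\ge1-\mu_g\ge1/\theta$. So this trial does not exceed any target. Subtract its expected contribution from the targets.

**Ordinary trials.** Suppose the remaining targets in a pool sum to $W$. Make $\lfloor W\rfloor$ trials that each draw one item in proportion to these targets. Make one more trial that does so with probability $W-\lfloor W\rfloor$.

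In expectation, each hub edge $e$ occurs exactly $\theta x_e$ times in the drawn items. Each edge $e$ between two groups occurs at most $\theta x_e$ times.

### 3.5 Links

We turn the drawn items into *links*. A link is a simple path on $V$ made of edges of $G$ and *jumps*. A jump joins two vertices of one core, and it will be paid for later.

Fix path decompositions of all the flows. A *random path through $e$* is chosen among the paths containing $e$, in proportion to weight. All choices below are independent.

1. **Main links.** A drawn edge between hubs is a main link. A star of $g$ gives one main link for each of its edges. A walk drawn by $g$ is cut at $g$ into two main links. Links coming from $g$ start at its leader. Whenever one of them enters or leaves a group $g'$ by an edge $e$, connect $e$ to the leader of $g'$ by the part inside $g'$ of a random $\gamma_{g'}$-path through $e$. Each main link now has exactly one hub edge.

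2. **Spare links.** Each main link creates at most one spare link. If its hub edge is $e$, it chooses each oriented walk $P$ with last edge $e$ with probability $\beta_P/x_e$. These probabilities sum to at most one. Thus $P$ is created $\theta\beta_P$ times in expectation.

3. **Ghosts.** Replace each ghost $e$ on a link by the part after $e$ of a random $\psi_Y$-path through $e$, together with a jump from the end of that path to $p_Y$. Then erase cycles from all links.

4. **Descent.** Suppose a link enters a child $D$ by $e$ and leaves it by $e'$. Take random $\psi_D$-paths through $e$ and $e'$, remove their first edges, and join their ends in $A_D$ by a jump. If the link starts at $D$, use the vertex $p_D$ in place of the first path. Erase cycles in $G_D-o$, and repeat in the children of $D$ that remain on the link.

These are the *links of $Y$*. They lie inside $Y$, and a main link coming from $g$ runs from $a_g$ to a hub. Each trial produces at most $R$ links.

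Let $H$ count the edges of all links of all clusters, with one exception. If the last edge of a spare link in Step 2 is not a ghost, the spare link shares that copy with the main link that created it. Erasing cycles never removes this edge from the main link, because that link meets the core only at its ends. So the main links of $Y$ are edge-disjoint in $H$, and so are the spare links of $Y$.

### 3.6 The fractional supplement

For each cluster $Y$ we define two vectors on $E_Y$.

The first is $t_Y$. Give weight $2Cx_e$ to edges between two children, weight $x_e$ to edges between $Z_Y$ and $A_Y$, and weight $\epsilon x_e$ to all other edges. Then add $\phi_Y$ and $\chi_Y$. We have $t_Y\le3Cx$.

The second is $q_Y$. Call the ends of jumps *marked*. For each marked $u\in A_Y$ other than $p_Y$, take an acyclic flow of value $M$ from $u$ to $p_Y$, as given by Lemma 3(3). Let $q_Y$ be the edgewise maximum of these flows. We have $q_Y\le28Cx$.

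Finally, let
$$s=\sum_Y(t_Y+2q_Y)+59Cw\ \le\ 118Cx.$$

> **Algorithm 1.**
> 1. Find $x$ by Lemma 6, or report infeasibility.
> 2. Sample the links, and form $H$ and $s$.
> 3. If $H+s$ violates a cut constraint, or (5) or (6) below fails, repeat Step 2.
> 4. Apply Theorem 2 to $H+\lfloor s\rfloor$ and $s-\lfloor s\rfloor$, and return the resulting network.

## 4. ANALYSIS

We bound the cost first, then the degrees. Finally we show that $H+s$ meets all requirements.

### 4.1 The cost of $H$

LEMMA 7. *The expected number of links that use an edge $e$ is at most $6Cx_e$.*

*Proof:* We use induction down the cluster tree. Let $e\in E_Y$.

First consider the links of $Y$. They use no edge with an end in $Z_Y$. On any other edge $e$, the expected use has three parts.

- Step 1 contributes at most $\theta Cx_e$. For an edge inside a group $g$, this holds because each boundary edge $e'$ is used at most $\theta x_{e'}$ times in expectation, and carries at least $x_{e'}$ units of $\gamma_g$.
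- Step 2 contributes at most $\theta x_e$.
- A ghost $e'$ is used at most $2\theta x_{e'}\le4x_{e'}$ times in expectation, and carries at least $x_{e'}/2$ units of $\psi_Y$. So Step 3 contributes at most $8\psi_Y(e)\le4x_e$.

The total is at most $(2C+6)x_e\le3Cx_e$.

Now consider links of proper ancestors of $Y$. By induction they use each $e'\in\delta(Y)$ at most $6Cx_{e'}$ times in expectation. Since $\psi_Y$ saturates $\delta(Y)$, Step 4 adds at most $6C\psi_Y(e)$. By Lemma 5 this is at most $6Cx_e$ if $e$ has an end in $Z_Y$, and at most $3Cx_e$ otherwise. ∎

### 4.2 A good outcome

Let $N_Y$ be the number of links of proper ancestors that visit $Y$, plus the number of links of $Y$ that contained a ghost. Links of the first kind cross $\delta(Y)$. Therefore
$$\mathbb EN_Y\le6CK+8K\le M/2.$$

For $v\in A_Y$, let $L_v$ be the number of main links of $Y$ with a non-ghost hub edge at $v$, plus the number of spare links starting at $v$. Then $\mathbb EL_v\le\theta(b_v+K)$.

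For $\emptyset\ne U\subsetneq A_Y$, define $\xi(U)$ by summing over the items drawn in $Y$. An edge or walk counts one if exactly one of its ends lies in $U$. A star counts the smaller of its numbers of edges to $U$ and to $A_Y\setminus U$. The walks of $\mathcal P$ through the node of a star $\sigma$ contribute at most $\alpha_\sigma$ times this count to $\mathcal P(U)$. Hence
$$\mathbb E\,\xi(U)\ge\theta\,\mathcal P(U).\tag{4}$$

LEMMA 8. *With probability at least $\frac12$, all of the following hold for every $Y$, $v$ and $U$:*

- *(G1) $N_Y\le M$.*
- *(G2) $L_v\le(1+\epsilon)\theta(b_v+K)$.*
- *(G3) $\xi(U)+\epsilon\mathcal Q(U)\ge\mathcal P(U)$.*
- *(G4) At least $K$ spare links of $Y$ have exactly one end in $U$.*
- *(G5) $c\cdot H\le24C\,c\cdot x$.*

*Proof:* Regard all later random choices as part of the trial that caused them. The counts in (G1)–(G4) are then sums of independent variables in $[0,R]$. By (1), each instance of (G1) or (G2) fails with probability at most $e^{-\epsilon^2K/(3R)}\le n^{-5}$.

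For (G3) we may assume $\mathcal P(U)>0$. Apply (2) and (4) with $m=\theta\mathcal P(U)$ and $\Delta=2\epsilon\mathcal P(U)+\epsilon\mathcal Q(U)$. Since $\Delta^2\ge8\epsilon^2\mathcal P(U)\mathcal Q(U)$, the failure probability is at most
$$e^{-2\epsilon^2\mathcal Q(U)/R}\le n^{-16\mathcal Q(U)/K}.$$
For (G4), apply (2) with $m=\theta\beta(U)$ and $\Delta=2\epsilon\beta(U)$. The failure probability is at most $n^{-16\beta(U)/K}$.

Both $\mathcal Q$ and $\beta$ have minimum cut at least $K$. By cut counting, each of these two bounds, summed over the cuts of one core, is at most
$$\sum_{j\ge1}n^{2j+2}n^{-16j}\le2n^{-12}.$$
There are at most $n$ clusters. So one of (G1)–(G4) fails with probability at most $2n^{-4}+4n^{-11}<\frac14$. By Lemma 7 and Markov's inequality, (G5) fails with probability at most $\frac14$. ∎

In Sections 4.3 and 4.4 we assume (G1)–(G5). They give at once
$$c\cdot(H+2s)\le260C\,c\cdot x.\tag{5}$$

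### 4.3 The degrees

LEMMA 9. *For every vertex $v$,*
$$(H+2s)(\delta(v))\le(1+6\epsilon)b_v+20M^2.\tag{6}$$

*Proof:* Let $v\in A_Y$. Each link counted in $N_Y$ has at most two edges at $v$. Every other edge of $H$ at $v$ is counted in $L_v$, because spare links share their last edges. So $H(\delta(v))\le L_v+2M$.

The edges at $v$ that are not in $E_Y$ lie in $\delta(Y)$, so their $s$-weight is at most $118CK$. On the edges of $E_Y$ at $v$:

- $t_Y$ has weight at most $\epsilon b_v+8K$. Here $\delta(Z_Y)$, $\phi_Y$ and $\chi_Y$ contribute at most $2K$, $2K$ and $4K$.
- $w$ has weight at most $2K$.
- $q_Y$ has weight at most $4M^2$. Only links counted in $N_Y$ jump in $A_Y$, and each does so at most once. So there are at most $2M$ marked vertices, and each of their flows contributes at most $2M$.

The coefficient of $b_v$ in the total is $(1+\epsilon)\theta+2\epsilon\le1+6\epsilon$. The other terms sum to at most $16M^2+40M\le20M^2$. ∎

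### 4.4 Connectivity

Let $y=H+s$. Let $\hat x$ be the vector on $G'_Y$ that equals $\epsilon x$ on hub edges and $2Cx$ on light edges. For $X\subseteq V$, write $X'=X_Y\setminus Z_Y$, regarded as a node set of $G'_Y$. Then
$$t_Y(\delta(X_Y))\ge\hat x(\delta(X')).\tag{7}$$
Indeed, $t_Y-\chi_Y\ge\hat x$ on the edges of $G'_Y$ that are not ghosts. A ghost crosses $X'$ only if $X_Y$ separates its outer end from $p_Y$, and $\chi_Y$ accounts for all such ghosts.

The next lemma pays for the jumps.

LEMMA 10. *Let $\mathcal F$ be either the main links of $Y$ or the spare links of $Y$. Suppose $X\subseteq V$ separates the ends of $j$ links of $\mathcal F$. Then*
$$y(\delta(X))\ge j+t_Y(\delta(X_Y)).$$

*Proof:* Put $q=\sum_Dq_D+28Cw$, so that $y\ge H+2q+(t_Y+3Cw)$. By Lemma 4, the last summand contributes at least $t_Y(\delta(X_Y))$.

On each of the $j$ links, an edge or a jump crosses $X$. The links are edge-disjoint in $H$, so $H$ accounts for those with a crossing edge.

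Call a cluster $D$ *broken* if $X$ separates $p_D$ from a marked vertex of $A_D$. A crossing jump lies in the core of a broken cluster. By Lemma 4, the edges of $\delta(X)$ inside a broken cluster have $q$-weight at least $M$.

At most $M$ links of $\mathcal F$ jump in $A_Y$. If one of these jumps crosses $X$, then $Y$ is broken, and the first copy of $q$ accounts for all of them.

Every remaining link visits a maximal broken cluster properly inside $Y$. These clusters are disjoint, and by (G1) each is visited by at most $M$ links of $\mathcal F$. The second copy of $q$ accounts for these links. ∎

LEMMA 11. *For every cluster $Y$:*

1. *$\lambda_y(u,v)\ge\max\{K,r(u,v)\}$ for distinct $u,v\in A_Y$.*
2. *$\lambda_y(p_D,p_Y)\ge x(\delta(D))$ for each child $D\in Z_Y$.*
3. *$\lambda_y(p_D,a_g)\ge x(\delta(D))$ for each child $D$ in a group $g$, other than its leader.*
4. *$\lambda_y(a_g,p_Y)\ge\min\{K,f(g)\}$ for each group $g$.*

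*Proof:* (1) Let $X$ separate $u$ from $v$, and put $U=X\cap A_Y$. The bound $K$ follows from (G4) and Lemma 10 for the spare links.

For the other bound, note that $X$ separates the ends of at least $\xi(U)$ main links, wherever the vertices $a_g$ lie. Also $\hat x(\delta(X'))\ge\epsilon x(\delta(X'))\ge\epsilon\mathcal Q(U)$. By Lemma 10, (7), (G3) and the star test,
$$y(\delta(X))\ge\xi(U)+\epsilon\mathcal Q(U)\ge\mathcal P(U)\ge r(u,v).$$

(2) Take the flow of Lemma 3(2), and follow each of its paths until it first reaches $o$ or leaves $Z_Y$. In the first case, stop just before $o$ and continue to $p_Y$ along $\phi_Y$. In the second case, continue along $\chi_Y$. The resulting flow fits in $t_Y$. Now apply Lemma 10.

(3) Take the same flow, and stop each path just before it first leaves $g$. Since $\gamma_g$ saturates the boundary of $g$, we can continue backwards along $\gamma_g$ to the leader. This uses at most $(1+C)x$ on edges inside $g$, so it fits in $t_Y$. Apply Lemma 10 again.

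(4) Let $X$ separate $a_g$ from $p_Y$. If $X$ splits $A_Y$, part (1) applies. Otherwise $X$ separates the ends of all main links that start at $a_g$. Let $j$ be their number. Since $\epsilon\gamma_g\le\hat x$, Lemma 10 and (7) give
$$y(\delta(X))\ge j+\epsilon(h_g+C\mu_g).$$
We may assume $f(g)\ge1$. There are three cases.

- If $g$ is small and $\mu_g<\epsilon$, the special trial guarantees $j\ge f(g)$.
- If $g$ is small and $\mu_g\ge\epsilon$, then $\epsilon C\mu_g\ge k\ge f(g)$.
- If $f(g)>k$, then $g$ has no stars and $j\ge2\lfloor\theta h_g/2\rfloor\ge h_g-2$. So the cut has weight at least $(1+\epsilon)(h_g+\mu_g)-2\ge(1+\epsilon)f(g)-2\ge f(g)$. ∎

LEMMA 12. *$\lambda_y(u,v)\ge r(u,v)$ for all pairs $u,v$.*

*Proof:* If $u$ and $v$ lie in the same core, use Lemma 11(1). Otherwise some cluster separates them, so $r=r(u,v)<K$. Write $a\sim a'$ if $a=a'$ or $\lambda_y(a,a')\ge r$. This is an equivalence relation, and each core lies within one class.

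Let $D$ be a cluster containing exactly one of $u,v$, and let $Y$ be its parent. Then $x(\delta(D))\ge r$. If $D\in Z_Y$, then $p_D\sim p_Y$. If $D$ lies in a group $g$, then $p_D\sim a_g$. If moreover $g$ contains only one of $u,v$, then $f(g)\ge r$, and so $a_g\sim p_Y$.

Apply these steps upwards from $u$ and from $v$, until we reach the smallest cluster $Y$ containing both. If $u$ and $v$ lie in the same group $g$ of $Y$, both are equivalent to $a_g$. Otherwise both are equivalent to $p_Y$. ∎

### 4.5 Proof of Theorem 1

By Lemmas 8, 9 and 12, the checks in Step 3 of Algorithm 1 succeed with probability at least $\frac12$. When they do, Theorem 2 returns a network. Its cost is at most $c\cdot(H+2s)$, and its degree at $v$ is at most $(H+2s)(\delta(v))+5$. Since $C=O(\epsilon^{-3})$ and $M=O(\epsilon^{-6}\log n)$, inequalities (5) and (6) give the two guarantees.

It remains to check the running time when requirements are written in binary. Each cluster has boundary weight less than $K$. So the pools of groups and of ghosts need only polynomially many trials. For a non-ghost edge $e$ between two hubs, we add $\lfloor\theta x_e\rfloor$ copies at once, and one more at random. Its spare links add no edges or jumps and need not be generated. All other steps are polynomial for fixed $\epsilon$. ∎

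## 5. CONCLUSIONS

### 5.1 Summary and remarks

When parallel edges are allowed, Steiner networks with arbitrary requirements admit a guarantee of the form that Könemann and Ravi proved for spanning trees. The cost ratio is constant, and the leading constant in the degree is arbitrarily close to one. Our additive term is $O(\log^2n)$, where theirs is $O(\log n)$. In this model, the factor $3/2$ of Proposition 1 is therefore a weakness of (LP) and not a computational barrier.

The exponent of the running time grows with $1/\epsilon$, because stars are enumerated. We have not optimized the powers of $\epsilon$.

### 5.2 Extensions and open questions

Our proof does not cover the model in which each edge may be bought only once. It uses extra copies of edges to make a group behave like a single node. Can the leading constant be brought to $1+\epsilon$ in that model too?

One logarithmic factor in Theorem 1 comes from sampling, and the other from connecting the marked vertices. We do not know whether the additive term can be made independent of $n$, or whether the cost ratio can be made independent of $\epsilon$.

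## 6. REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Computing*, 24, 1995.

[2] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Computing*, 46, 2017.

[3] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[4] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *J. Algorithms*, 17, 1994.

[5] M. Goemans. Minimum bounded degree spanning trees. In *FOCS*, 2006.

[6] M. Goemans and D. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Programming*, 60, 1993.

[7] R. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9, 1961.

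[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21, 2001.

[10] D. Karger. Random sampling in cut, flow, and network design problems. *Math. of Operations Research*, 24, 1999.

[11] J. Könemann and R. Ravi. A matter of degree: Improved approximation algorithms for degree-bounded minimum spanning trees. In *STOC*, 2000.

[12] L. C. Lau, J. Naor, M. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. *SIAM J. Computing*, 39, 2009.

[13] L. C. Lau and M. Singh. Additive approximation for bounded degree survivable network design. *SIAM J. Computing*, 42, 2013.

[14] L. C. Lau and H. Zhou. A unified algorithm for degree bounded survivable network design. *Math. Programming*, 154, 2015.

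[15] A. Louis and N. Vishnoi. Improved algorithm for degree bounded survivable network design problem. In *SWAT*, 2010. arXiv:0911.4544.

[16] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28, 1976.

[17] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

[18] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *J. ACM*, 62, 2015.
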